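# Polynomial Smoothness from Independence in Smoothed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed online learning of piecewise continuous losses relies on directional smoothness when the boundaries between pieces are affine, and on polynomial smoothness when they have degree $r$. The first condition does not imply the second, and dimension-free bounds for the second have required log-concavity or densities of bounded variation. We show that independence is enough. Every $\sigma$-directionally smooth vector in $\mathbb R^d$ with independent coordinates is polynomially smooth with parameter $\Omega(\sigma/\sqrt{\min(d,r)})$, and this order is optimal for all $d$ and $r$. The result follows from a small-ball inequality for polynomials of independent variables, normalized by the Mahler measure. Its constant depends on neither dimension nor degree, it needs no moments, and it allows singular marginals. We also show that a sum of $r$ independent directionally smooth vectors makes degree $r$ boundaries learnable, while a sum of $r-1$ need not.

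## 1 Introduction

Even thresholds on the line cannot be learned online against a worst-case adversary (Littlestone, 1988). Smoothed online learning avoids this obstacle by asking that each context be drawn from a law with bounded density (Rakhlin et al., 2011; Haghtalab et al., 2021; Block et al., 2022). In $\mathbb R^d$, however, natural joint densities are exponentially large in $d$. For this reason Block and Simchowitz (2022) proposed *directional smoothness*, which bounds only the densities of one-dimensional projections.

Block, Rakhlin and Simchowitz (2023), henceforth BRS, showed that directional smoothness permits oracle-efficient learning of piecewise continuous losses with affine boundaries. For boundaries of degree $r$ they introduced *polynomial smoothness*, which requires anti-concentration of every polynomial whose top-degree coefficients have unit Euclidean norm. Some additional assumption is needed: the uniform law on the sphere in $\mathbb R^3$ is directionally smooth, yet it lies on a quadric.

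Polynomial smoothness is hard to verify. The examples in BRS are log-concave products, due to Glazer and Mikulincer (2022), and Kosov (2025) has since treated products of densities of bounded variation. A smooth adversary need not have either property, since the extreme points among the $\sigma$-smooth laws on $[0,1]$ are the uniform laws on *arbitrary* sets of measure $\sigma$. These results therefore miss the most familiar model of smoothed analysis, in which coordinates are drawn independently from adversarial bounded densities (Beier and Vöcking, 2006). This leads to our question: *is dependence the only obstruction to passing from directional to polynomial smoothness?*

We show that it is. A bounded density cannot be differentiated and need not dominate a multiple of any log-concave density, so we use a different method. We move the coordinates slightly into the complex plane and show that the expectation of $\log|f|$ barely increases, however many coordinates are moved. Our contributions are as follows.

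- In Section 3, we prove this perturbation bound (Proposition 3.1). We deduce Theorem 1, a small-ball inequality with the optimal exponent and an absolute constant. Up to that constant, it contains Pólya's lemma ($d=1$) and the Rogozin–Ball bound on densities of weighted sums ($r=1$).
- In Theorem 2, we determine the worst-case polynomial smoothness of directionally smooth product measures up to an absolute constant. Compared with the small-ball bound of Kosov (2025), we replace the variation of each density by its supremum, and the factor $\min(d,r)$ by its square root. Corollary 4.1 supplies the resulting inputs to the regret bounds of BRS.
- In Section 5, we allow dependent coordinates and ask instead for independent summands. Theorem 3 and Corollary 5.1 show that exactly $r$ directionally smooth summands are needed to guarantee learnability in degree $r$.

The main text gives statements and proof sketches. Appendix A discusses related work and the origins of our tools, and the remaining appendices contain the proofs.

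## 2 Formal Setting and Notation

In each round $1\le t\le T$, the learner picks $\theta_t\in\Theta$, the adversary draws $z_t$, and the learner pays $\ell(\theta_t,z_t)\in[0,1]$. The law of $z_t$ given the history must belong to a class $\mathcal M$. Regret is the learner's total loss minus that of the best fixed $\theta$.

For a polynomial $f(z)=\sum_\alpha c_\alpha z^\alpha$ of degree $r$, write $f_r$ for its homogeneous part of degree $r$, and set
$$\mathrm{coeff}_r(f)=\Big(\sum_{|\alpha|=r}|c_\alpha|^2\Big)^{1/2}.$$

**Definition 2.1** (Block and Simchowitz, 2022; BRS). A random vector $z\in\mathbb R^d$ is *$\sigma$-directionally smooth* if $\langle w,z\rangle$ has density at most $1/\sigma$ for every unit vector $w$. It is *$\sigma_{\mathrm{poly},r}$-polynomially smooth* if
$$\mathbb P(|f(z)|\le\epsilon)\le \epsilon^{1/r}/\sigma_{\mathrm{poly},r}$$
for all $\epsilon>0$ and all real $f$ of degree $r$ with $\mathrm{coeff}_r(f)=1$.

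These conditions enter the analysis of BRS through two notions.

**Definition 2.2** (BRS). Let $\rho(\theta,\theta',z)$ be a pseudo-metric on $\Theta$ for each $z$. A cover of $\Theta$ by sets $\mathcal B_j$ with centers $\theta_j$ is a *generalized $\epsilon$-bracket* if $\mathbb E_\nu\sup_{\theta\in\mathcal B_j}\rho(\theta,\theta_j,z)\le\epsilon$ for all $j$ and all $\nu\in\mathcal M$. The pseudo-metric has the *$(\alpha,\beta)$ pseudo-isometry property* if $\mathbb E_\nu\,\rho(\theta,\theta',z)\le\alpha\|\theta-\theta'\|_1^\beta$ for all $\theta,\theta'$ and all $\nu\in\mathcal M$.

We also need two classical measures of the size of a polynomial.

**Definition 2.3.** Let $\zeta$ be uniform on $\mathbb T^d$, where $\mathbb T\subset\mathbb C$ is the unit circle. The *Mahler measure* of a polynomial $g$ is $M(g)=\exp\mathbb E\log|g(\zeta)|$. If $g$ is homogeneous of degree $r$, its *Bombieri norm* is
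$$[g]=\frac{\|\nabla^r g\|_F}{r!}=\Big(\sum_{|\alpha|=r}\frac{\alpha!}{r!}|c_\alpha|^2\Big)^{1/2}.$$

The Mahler measure of a nonzero polynomial is positive. In one variable we repeatedly use Jensen's formula,
$$\mathbb E\log|a+b\zeta|=\log\max(|a|,|b|).\tag{2.1}$$
By factoring, it shows that the Mahler measure of a univariate polynomial is at least the modulus of its constant coefficient and at least that of its leading coefficient.

**Notation.** The vector $\zeta$ is always uniform on the torus and independent of everything else. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $a_+=\max(a,0)$, $\log^+=(\log)_+$, and $d\wedge r=\min(d,r)$. The letter $C$ denotes an absolute constant.

## 3 Complex Perturbations and the Mahler Measure

Our argument uses only the following consequence of a bounded density.

**Definition 3.1.** For $0<s\le1$, a real random variable $x$, or its law, is *$s$-regular* if $\mathbb P(|x-a|\le t)\le t^s$ for all $a\in\mathbb R$ and $t>0$.

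The same bound then holds for complex $a$. After rescaling, bounded densities are $1$-regular, densities in $L^p$ are $(1-1/p)$-regular, and the Cantor law is $(\log_3 2)$-regular.

To see the idea, let $f$ be a monic polynomial of degree $r$ in one variable and let $x$ be $1$-regular. Put $u(x)=\mathbb E_\zeta\log|f(x+\delta\zeta)|$. Then $u(x)$ is at least both $\log|f(x)|$ and $r\log\delta$. By (2.1), each root $a$ contributes $\log^+(\delta/|x-a|)$ to $u(x)-\log|f(x)|$, so this difference has mean at most $r\delta$. Markov's inequality gives $\mathbb P(|f(x)|\le(\delta/e)^r)\le\delta$.

In $d$ variables, perturbing one coordinate at a time gives the mean bound $dr\delta$. The next result removes the factor $d$, at the price of shrinking the perturbation on rare parts of each marginal.

**Proposition 3.1.** *Let $x_1,\dots,x_d$ be independent, compactly supported and $s$-regular. There are random variables $k_i$, each a function of $x_i$ alone, with $\mathbb P(k_i=k)=2^{-k}$ for $k\ge1$, such that the following holds. Given $H\subset[d]$, let $W$ be the diagonal matrix with $W_{ii}=1$ for $i\in H$ and $W_{ii}=2^{-k_i/s}$ otherwise. Then for every polynomial $f$ of degree $r$ and every $\delta>0$,*
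$$\mathbb E\log|f(x+\delta W\zeta)|\le\mathbb E\log|f(x)|+(5+|H|)\,\frac{r\delta^s}{s}.$$

The proof is in Appendix B. We approximate each $x_i$ by a random root of a random polynomial $Q_i(\cdot,w)$, where one complex parameter $w$ is shared by all coordinates. The product of $f$ over all tuples of roots is a polynomial in $w$. Its degree controls the cost of increasing $|w|$, which moves every coordinate at once. A constrained equilibrium problem lets us choose the $Q_i$ so that this motion dominates the perturbation $\delta W\zeta$.

We can now state our main inequality.

**Theorem 1.** *Let $0<s\le 1$ and let $x_1,\dots,x_d$ be independent and $s$-regular. For every polynomial $f$ of degree $r\ge1$, with real or complex coefficients, and every $\epsilon>0$,*
$$\mathbb P\big(|f(x)|\le\epsilon\big)\le 3000\left(\frac{\epsilon}{M(f_r)}\right)^{s/r}.$$

The example $f=x_1^r$ shows that only the numerical constant can be improved, and we have not tried to optimize it.

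The proof, in Appendix C, must remove the weights $W$. Convexity shows that they reduce $M(f_r)^{s/r}$ by at most a weighted geometric mean of the variables $2^{-k_i}$. When this mean is not small, the one-dimensional argument applies. When it is small, we condition on the $k_i$ and obtain a rescaled instance of the same problem. This yields a self-bounding inequality for the best constant.

## 4 Independent Coordinates and Polynomial Boundaries

### 4.1 Polynomial Smoothness of Product Measures

To return to Definition 2.1, we compare the Mahler measure with a Euclidean norm.

**Lemma 4.1.** *Every homogeneous polynomial $g$ of degree $r$, in any number of variables, satisfies $M(g)\ge200^{-r}[g]$.*

The Bombieri norm behaves well under linear maps, so our result also covers linear mixtures of independent variables.

**Theorem 2.** *Let $z=z_0+Ax\in\mathbb R^d$, where $z_0$ and $A\in\mathbb R^{d\times n}$ are fixed, $AA^\top\succeq I$, and $x_1,\dots,x_n$ are independent with densities at most $1/\sigma$. For every $f$ of degree $r\ge 1$ and every $\epsilon>0$,*
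$$\mathbb P(|f(z)|\le\epsilon)\le\frac C\sigma\left(\frac\epsilon{[f_r]}\right)^{1/r}\le\frac{C\sqrt{d\wedge r}}{\sigma}\left(\frac{\epsilon}{\mathrm{coeff}_r(f)}\right)^{1/r}.$$
*In particular, every $\sigma$-directionally smooth vector with independent coordinates is polynomially smooth with*
$$\sigma_{\mathrm{poly},r}=\frac{\sigma}{C\sqrt{d\wedge r}}.$$
*For all $d,r,\sigma$, some such vector is not polynomially smooth with any parameter larger than $\sigma/\sqrt{d\wedge r}$.*

Both results are proved in Appendix D. For product measures there is also a converse. Testing polynomial smoothness on $(z_i-a)^r$ bounds each coordinate density, and the case $r=1$ of Theorem 2 then gives directional smoothness with parameter $\Omega(\sigma_{\mathrm{poly},r})$. Under independence, the two notions are therefore equivalent up to a factor $O(\sqrt r)$.

Allowing the matrix $A$ is useful in control. The state of a linear system with independent scalar noises in its inputs has the form $z_0+Ax$, where $AA^\top$ is the controllability Gramian.

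### 4.2 Piecewise Continuous Prediction

We recall the losses studied by BRS. A parameter $\theta=(\theta_{\mathrm c},\theta_{\mathrm d})$ lists in $\theta_{\mathrm d}$ the coefficients of $\binom K2$ polynomials of degree $r$, each with $\mathrm{coeff}_r=1$. Their signs at $z$ determine a mode $\bar k(\theta_{\mathrm d},z)\in[K]$. Within each mode, the loss depends on $\theta$ through a function of $\theta_{\mathrm c}$ that is $1$-Lipschitz in $\ell_1$. Differences of losses are then bounded by
$$\rho(\theta,\theta',z)=2\,\mathbb I\big[\bar k(\theta_{\mathrm d},z)\ne\bar k(\theta'_{\mathrm d},z)\big]+\|\theta_{\mathrm c}-\theta_{\mathrm c}'\|_1.$$

**Corollary 4.1.** *Let $B,D\ge1$, let $\Theta$ have $\ell_1$ diameter at most $D$, and let $\mathcal M$ consist of the laws in Theorem 2 that are supported on $[-B,B]^d$. Put $\alpha=CK^2B\sqrt r/\sigma+D$. Then $\rho$ has the $(\alpha,1/r)$ pseudo-isometry property, and every $\ell_1$ cover of $\Theta$ at scale $(\epsilon/\alpha)^r$ is a generalized $\epsilon$-bracket.*

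The short proof is in Appendix D. These are the two inputs to the analysis of lazy Follow-the-Perturbed-Leader in Theorem 1 of BRS, and they depend on the dimension of the contexts only through the set $\Theta$. Likewise, the smoothness hypothesis of their Theorem 3 now holds for every adversary in this class, with $\sigma_{\mathrm{poly},r}=\sigma/(C\sqrt r)$. This enlarges the class of adversaries covered with a dimension-free parameter. It does not change the rate in $T$.

## 5 Sums of Directionally Smooth Vectors

Noise often accumulates from several independent sources, each of which may have dependent coordinates. Call $z$ *$(k,\sigma)$-directionally smooth* if it is a sum of $k$ independent $\sigma$-directionally smooth vectors.

**Theorem 3.** *If $z$ is $(k,\sigma)$-directionally smooth with $k\ge r$, then every real $f$ of degree $r$ with $\mathrm{coeff}_r(f)=1$ satisfies*
$$\mathbb P(|f(z)|\le\epsilon)\le2\,(\epsilon/\sigma^r)^{2^{-r-1}}.$$
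*If $1\le k<r$, there is a bounded $(k,\frac1{2r})$-directionally smooth vector in $\mathbb R^{2r^2}$ that lies almost surely in the zero set of a polynomial of degree $r$.*

The upper bound is a decoupling argument, and the example is a sum of complex matrices of rank one. The exponent here is much smaller than the $1/r$ in Definition 2.1, and we do not know the best one. Any positive exponent, however, suffices for learning.

**Corollary 5.1.** *Consider online classification with zero-one loss and arbitrary labels. The hypotheses are $\operatorname{sign}f$, where $f$ has degree $r$, $\mathrm{coeff}_r(f)=1$, and coefficient $\ell_1$ norm at most $D$. Given the history, each context is $(k,\sigma)$-directionally smooth and lies in $[-B,B]^d$, with $B\ge1$.*

1. *If $k\ge r$, some learner has expected regret $O\Big(\sqrt{2^r\binom{d+r}{r}\,T\log(4TBD/\sigma)}\Big)$.*
2. *If $1\le k<r$, then for $d=2r^2$, $B=r$, $\sigma=1/(2r)$ and some $D$ depending only on $r$, there is an adversary against which every learner has expected regret $T/2$.*

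Both results are proved in Appendix E. The first part of the corollary is a statistical statement, and its learner is not oracle-efficient.

## Appendix A. Related Work

**Smoothed online learning.** Recent work characterizes learnability under general distributional constraints (Blanchard et al., 2026) and gives oracle-efficient algorithms for an unknown base measure (Voitovych et al., 2026). We address a complementary question: which noise laws satisfy the geometric assumption made by BRS?

**Anti-concentration of polynomials.** The univariate inequality is due to Pólya (1928). For linear forms in independent variables with bounded densities, the dimension-free bound combines Rogozin (1987) with Ball (1986); see Rudelson and Vershynin (2015). Carbery and Wright (2001) treat log-concave laws in every degree.

The two closest results bound $\mathbb P(|f|\le\epsilon)$ by a multiple of $(\epsilon/\mathrm{coeff}_r(f))^{1/r}$. In Glazer and Mikulincer (2022, Corollary 4), the multiple is $Cr$ for isotropic log-concave products. In Kosov (2025, Theorem 1.6), it is $C(d\wedge r)(1+\max_i\|p_i\|_{\mathrm{BV}})$ for products of densities $p_i$. Kosov also bounds the modulus of continuity of the density of $f(x)$, which is impossible under our hypotheses.

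Estimates based on a single derivative (Carbery, Christ and Wright, 1999) involve one top-degree coefficient. For fixed $r$, converting them to the Euclidean norm costs a factor of order $\sqrt d$. Kosov (2026) treats pairs of polynomials, with an $\ell_\infty$ normalization. Other recent extensions concern $L^p$ balls (Glazer and Mikulincer, 2026) and block-structured multi-affine polynomials (Abakumov et al., 2026). Polynomial Littlewood–Offord bounds (Meka et al., 2016; Grebennikov, 2026) apply to discrete variables and so do not vanish with $\epsilon$.

**Origins of the tools.** Lemma B.2 uses the constrained equilibrium measure of Rakhmanov (1996) and Dragnev and Saff (1997). Moving all coordinates with one parameter has a precedent in Kane's (2011) rotation argument for Gaussians. The proof of Lemma 4.1 compares successive derivatives, as in Kane (2012), and uses Kolmogorov's argument for functions with positive real part. The convex function in Appendix C is the Ronkin function.

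**Sums of small-bias generators.** Theorem 3 is a real analogue of Viola's (2009) theorem that a sum of $r$ small-bias generators fools polynomials of degree $r$ over a finite field. That theorem builds on Bogdanov and Viola (2010) and Lovett (2009). The decoupling step is as in Costello, Tao and Vu (2006).

## Appendix B. Proof of Proposition 3.1

Fix $f$ of degree $r$. For compactly supported measures on $\mathbb C$, define
$$U_\mu(z)=\int\log|z-x|\,d\mu(x),\qquad I(\nu_1,\dots,\nu_d)=\int\log|f|\,d\nu_1\cdots d\nu_d .$$
We abbreviate the latter by $I(\nu)$. The integrands are bounded above on compact sets, so the integrals exist in $[-\infty,\infty)$ and Fubini's theorem applies.

If $\mu$ is $s$-regular, then for every $z\in\mathbb C$ and $t>0$,
$$\int\log^+\frac t{|z-x|}\,d\mu(x)=\int_0^t\mu\{|x-z|\le u\}\,\frac{du}u\le\frac{t^s}s.\tag{B.1}$$
Similarly, $\int\big(\log^+\frac1{|z-x|}\big)^2d\mu(x)\le2/s^2$. For compactly supported $\mu$, this has two consequences.

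- The kernel $\log|x-x'|$ belongs to $L^2(\mu\otimes\mu)$.
- If the law of $Y$ is at most $2\mu$, then $\sup_{z\in\mathbb C}\operatorname{Var}(\log|z-Y|)<\infty$. Indeed, within distance $1$ of the support the second moment is bounded. Elsewhere, $x\mapsto\log|z-x|$ has bounded oscillation on the support.

### B.1 Comparing Potentials

**Lemma B.1.** *Let $\mu_i,\nu_i$ be compactly supported probability measures with $U_{\nu_i}\le U_{\mu_i}+e_i$ on $\mathbb C$, where $e_i\ge0$. Then $I(\nu)\le I(\mu)+r\sum_ie_i$.*

*Proof.* Fix all variables but the $i$th. The restriction of $f$ is either zero or of the form $p(z)=a\prod_j(z-a_j)$, with at most $r$ roots. In the second case,
$$\int\log|p|\,d\nu_i=\log|a|+\sum_jU_{\nu_i}(a_j)\le\int\log|p|\,d\mu_i+re_i.$$
Integrate over the other variables, and replace the measures one at a time. ∎

**Lemma B.2.** *Let $\mu$ be compactly supported and $s$-regular, and let $0<\eta<1$. There are a measure $0\le\kappa\le\mu$ of mass $\eta$ and a constant $c$ such that $h=U_\kappa-c$ satisfies:*

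1. *$h\ge0$ on $\mathbb C$;*
2. *$\mu\{h=0\}\ge1-\eta$;*
3. *if $h(x)=0$, then $h(x+v)\le4|v|^s/s$ for all $v\in\mathbb C$.*

*Proof.* Maximize
$$\mathcal E(\phi)=\iint\log|x-x'|\,\phi(x)\phi(x')\,d\mu(x)\,d\mu(x')$$
over $0\le\phi\le1$ with $\int\phi\,d\mu=\eta$. The feasible set is weakly compact in $L^2(\mu)$ and the kernel is Hilbert–Schmidt, so a maximizer $\phi$ exists. Let $\kappa=\phi\mu$.

By (B.1), $U_\kappa$ is the uniform limit of $\int\log\max(|z-x|,t)\,d\kappa(x)$ as $t\to0$, so it is continuous. It is harmonic off $\operatorname{supp}\kappa$ and tends to $+\infty$ at infinity. By the minimum principle, its minimum $c$ over $\mathbb C$ is attained on $\operatorname{supp}\kappa$. This gives the first claim, and shows that $\kappa\{h<\gamma\}>0$ for every $\gamma>0$.

Suppose that $(\mu-\kappa)\{h>2\gamma\}>0$ for some $\gamma>0$. For small $\tau>0$, remove mass $\tau$ from $\kappa$ proportionally on $\{h<\gamma\}$, and add it proportionally to $\mu-\kappa$ on $\{h>2\gamma\}$. The result is feasible, and $\mathcal E$ increases by at least $2\gamma\tau-O(\tau^2)$, a contradiction. Hence $\mu\{h>0\}=\kappa\{h>0\}\le\eta$.

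Finally, suppose $h(x)=0$. Since $h(x-v)\ge0$,
$$h(x+v)\le h(x+v)+h(x-v)-2h(x)=\int\log\Big|1-\frac{v^2}{(x-x')^2}\Big|\,d\kappa(x').$$
Bound the integrand by $\log(1+|v|^2/|x-x'|^2)$, replace $\kappa$ by $\mu$, and integrate by parts. This gives
$$h(x+v)\le\int_0^\infty\frac{2|v|^2u^{s-1}}{u^2+|v|^2}\,du\le2|v|^s\Big(\frac1s+\frac1{2-s}\Big)\le\frac{4|v|^s}s.\qquad∎$$

### B.2 Moving All Coordinates at Once

Let $\mu_i$ be the law of $x_i$. Let $\kappa_{ik},c_{ik},h_{ik}$ be given by Lemma B.2 for $\mu_i$ with $\eta=2^{-k}$. The point of the next lemma is that $y$ is paid once, whereas Lemma B.1 would pay for it in every coordinate.

**Lemma B.3.** *Let $m\ge1$ and $y,e_1,\dots,e_d\ge0$. Suppose that compactly supported probability measures $\nu_i$ satisfy*
$$U_{\nu_i}\le U_{\mu_i}+\max_{1\le k\le m}\big(2^{-k}y-h_{ik}\big)_++e_i\quad\text{on }\mathbb C.$$
*Then $I(\nu)\le I(\mu)+ry+r\sum_ie_i$.*

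*Proof.* Let $N$ be a multiple of $2^m$, and put $n_k=2^{-k}N$ for $1\le k\le m$. For $k=0$, set $n_0$, $\kappa_{i0}$, $c_{i0}$ and $h_{i0}$ to zero, and set $\xi_{i0}=1$. Independently draw phases $\xi_{ik}$ uniformly from $\mathbb T$ for $k\ge1$, and points $Y_{ikj}$ from the probability measure proportional to $\mu_i-\kappa_{ik}$ for $k\ge0$. Define
$$Q_i(z,w)=\sum_{k=0}^m\xi_{ik}\,e^{Nc_{ik}}\,w^{n_k}\prod_{j=1}^{N-n_k}(z-Y_{ikj}).$$
This polynomial has total degree $N$ and is monic of degree $N$ in $z$. Its roots $z_{i1}(w),\dots,z_{iN}(w)$ are therefore $O(1+|w|)$. The implied constant depends on $N$ but is deterministic, because the coefficients are bounded.

Let $\mu_i^t$ be the law of a uniformly chosen root of the random polynomial $Q_i(\cdot,e^t)$. It is compactly supported.

*Step 1: growth in $t$.* Consider
$$R(w)=\prod_{j\in[N]^d}f\big(z_{1j_1}(w),\dots,z_{dj_d}(w)\big).$$
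This is symmetric in the roots of each $Q_i$, so it is a polynomial in $w$. The bound on the roots gives $\deg R\le rN^d$. Factoring $R$ and using (2.1), we get for $\omega$ uniform on $\mathbb T$ that
$$\mathbb E_\omega\log|R(e^y\omega)|\le\mathbb E_\omega\log|R(\omega)|+rN^dy.$$
This also holds if $R\equiv0$.

For fixed $w$, the polynomials $Q_i(\cdot,w)$ are independent. Because of the random phases, their laws depend only on $|w|$. Hence $\mathbb E\log|R(w)|=N^dI(\mu^t)$ whenever $|w|=e^t$. Taking expectations above gives
$$I(\mu^y)\le I(\mu^0)+ry.\tag{B.2}$$

*Step 2: the potential of $\mu_i^t$.* Since $Q_i$ is monic, $U_{\mu_i^t}(z)=N^{-1}\mathbb E\log|Q_i(z,e^t)|$. Write the modulus of the $k$th summand of $Q_i(z,e^t)$ as $e^{NL_k}$. By (2.1) and the triangle inequality,
$$\max_kL_k\le\frac1N\,\mathbb E_\xi\log|Q_i(z,e^t)|\le\max_kL_k+\frac{\log(m+1)}N.$$
Moreover,
$$\mathbb EL_k=c_{ik}+\frac{n_k}Nt+U_{\mu_i}(z)-U_{\kappa_{ik}}(z)=U_{\mu_i}(z)+\frac{n_k}Nt-h_{ik}(z).$$
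The law of each $Y_{ikj}$ is at most $2\mu_i$, so $\operatorname{Var}L_k=O(1/N)$ uniformly in $z$. Thus, as $N\to\infty$,
$$U_{\mu_i^t}\longrightarrow U_{\mu_i}+\max_{1\le k\le m}\big(2^{-k}t-h_{ik}\big)_+\quad\text{uniformly on }\mathbb C.$$
For $t=0$ the limit is $U_{\mu_i}$, since $h_{ik}\ge0$.

*Step 3: conclusion.* Step 2 and Lemma B.1 give
$$I(\nu)\le I(\mu^y)+r\sum_ie_i+o(1),\qquad I(\mu^0)\le I(\mu)+o(1).$$
Combine these with (B.2), and let $N\to\infty$ with $d$ and $m$ fixed. ∎

### B.3 Concluding the Proof

*Proof of Proposition 3.1.* For each $i$, choose successively disjoint Borel sets $A_{ik}\subset\{h_{ik}=0\}\cap\mathbb R$ with $\mu_i(A_{ik})=2^{-k}$. This is possible because $\mu_i$ has no atoms, $\mu_i\{h_{ik}=0\}\ge1-2^{-k}$, and the earlier sets have total mass $1-2^{1-k}$. The sets cover $\mu_i$-almost every point. Put $k_i=k$ when $x_i\in A_{ik}$.

Let $\nu_i$ be the law of $x_i+\delta W_{ii}\zeta_i$. These variables are independent. By (2.1),
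$$\Delta_i(z):=U_{\nu_i}(z)-U_{\mu_i}(z)=\mathbb E\log^+\frac{\delta W_{ii}}{|z-x_i|}.$$
For $i\in H$, (B.1) gives $\Delta_i\le\delta^s/s$.

Now let $i\notin H$, and let $k$ be the smallest index with $\operatorname{dist}(z,A_{ik})<\delta2^{-k/s}$. If there is none, then $\Delta_i(z)=0$. Otherwise, only radii at most $\delta2^{-k/s}$ contribute to $\Delta_i(z)$. So (B.1) and the third part of Lemma B.2 give
$$\Delta_i(z)\le2^{-k}\delta^s/s,\qquad h_{ik}(z)\le4\cdot2^{-k}\delta^s/s.$$
With $y=5\delta^s/s$, it follows that $\Delta_i(z)\le2^{-k}y-h_{ik}(z)$. If $k>m$, we use instead that $\Delta_i(z)\le2^{-m}\delta^s/s$.

Lemma B.3 therefore applies, with $e_i=\delta^s/s$ for $i\in H$ and $e_i=2^{-m}\delta^s/s$ otherwise. Let $m\to\infty$. ∎

## Appendix C. Proof of Theorem 1

We use the classical fact that, for a nonzero polynomial $g$, the Ronkin function
$$\mathcal R(\lambda)=\mathbb E\log|g(e^{\lambda_1}\zeta_1,\dots,e^{\lambda_d}\zeta_d)|$$
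is finite and convex on $\mathbb R^d$ (see Passare and Rullgård, 2004).

**Lemma C.1.** *If $g\ne0$ is homogeneous of degree $r\ge1$, there is a probability vector $b$ such that every positive diagonal matrix $W$ satisfies $M(g(W\cdot))\ge M(g)\prod_iW_{ii}^{rb_i}$.*

*Proof.* Let $rb$ be a subgradient of $\mathcal R$ at $0$. By (2.1), $\mathcal R$ is nondecreasing in each coordinate, so $b\ge0$. Homogeneity gives $\mathcal R(t\mathbf 1)=\mathcal R(0)+rt$ for all real $t$, so $\sum_ib_i=1$. The claim is the subgradient inequality. ∎

*Proof of Theorem 1.* If $x_i$ is $s$-regular and we condition it on an event of probability at least $p$, then $p^{-1/s}x_i$ is $s$-regular under the conditional law. Conditioning on $|x_i|\le B$ and letting $B\to\infty$, we may therefore assume compact support.

Fix $d,r,s$. Let $\Gamma\in[0,\infty]$ be the best constant in the theorem over all compactly supported $s$-regular laws, all $f$ of degree $r$, and all $\epsilon$.

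Take one instance. Normalize $M(f_r)=1$ and write $\epsilon=t^r$. Let $b$ be given by Lemma C.1 for $f_r$. For $H\subset[d]$, take $k_i$ and $W$ from Proposition 3.1, and define
$$S=\prod_{i\notin H}2^{-b_ik_i},\qquad u(x)=\mathbb E_\zeta\log|f(x+\delta W\zeta)|.$$
Lemma C.1 says that $M(f_r(W\cdot))\ge S^{r/s}$.

*Step 1: the event that $S$ is not small.* The polynomial $\omega\mapsto f(x+\omega\delta W\zeta)$ has constant coefficient $f(x)$, and its coefficient of $\omega^r$ is $\delta^rf_r(W\zeta)$. For $\omega\in\mathbb T$, the vector $\omega\zeta$ has the law of $\zeta$. Averaging first over $\omega$ gives
$$u(x)\ge\log|f(x)|,\qquad u(x)\ge\frac rs\log(\delta^sS).$$
The second bound has finite mean, so Proposition 3.1 shows that $\mathbb E\log|f(x)|$ is finite. It also shows that the nonnegative variable $u(x)-\log|f(x)|$ has mean at most $(5+|H|)r\delta^s/s$.

Given $\tau>0$, choose $\delta^s=et^s/\tau$. On the event $\{|f(x)|\le t^r,\ S\ge\tau\}$, this variable is at least $r/s$. By Markov's inequality,
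$$\mathbb P\big(|f(x)|\le t^r,\ S\ge\tau\big)\le(5+|H|)\,e\,t^s/\tau.\tag{C.1}$$
Taking $H=[d]$ and $\tau=1$, for which $S=1$, shows that $\Gamma\le(5+d)e<\infty$.

*Step 2: the event that $S$ is small.* Now take $H=\{i:b_i>1/4\}$, so that $|H|\le3$. Condition on $(k_i)_{i\notin H}$. The coordinates of $W^{-1}x$ are then independent, compactly supported and $s$-regular. Applying the definition of $\Gamma$ to the polynomial $f(W\cdot)$ gives
$$\mathbb P\big(|f(x)|\le t^r\ \big|\ (k_i)_{i\notin H}\big)\le\Gamma t^s/S.$$
We have $\mathbb E\,2^{k_i/2}=1+\sqrt2$, and $4b_i\le1$ for $i\notin H$. By independence and Jensen's inequality,
$$\mathbb ES^{-2}=\prod_{i\notin H}\mathbb E\big[(2^{k_i/2})^{4b_i}\big]\le(1+\sqrt2)^4<34.$$
Therefore
$$\mathbb P\big(|f(x)|\le t^r,\ S<\tau\big)\le\Gamma t^s\,\mathbb E\big[S^{-1}\mathbb I[S<\tau]\big]\le34\,\tau\,\Gamma t^s.\tag{C.2}$$

*Step 3: conclusion.* Add (C.1) and (C.2) with $\tau=1/68$, and take the supremum over instances. This gives $\Gamma\le544e+\Gamma/2$. Since $\Gamma$ is finite, $\Gamma\le1088e<3000$. ∎

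## Appendix D. Proofs from Section 4

### D.1 Proof of Lemma 4.1

*One variable.* Let $p\ne0$ have degree at most $r$ and roots $a_j$. Put
$$F_1(\omega)=\sum_{|a_j|\le1}\frac1{1-\bar a_j\omega},\qquad F_2(\omega)=\sum_{|a_j|>1}\frac1{1-\omega/a_j}.$$
Almost everywhere on $\mathbb T$,
$$\frac{\omega p'(\omega)}{p(\omega)}=\overline{F_1(\omega)}+F_2(0)-F_2(\omega).$$
Each $F_j$ is either zero or analytic with positive real part in the open disc. Hence $|F_j|^{1/2}\le\sqrt2\operatorname{Re}F_j^{1/2}$. The mean value property and Fatou's lemma give $\mathbb E_\omega|F_j|^{1/2}\le\sqrt{2F_j(0)}$. Since $F_1(0)+F_2(0)\le r$,
$$\mathbb E_\omega|p'(\omega)/p(\omega)|^{1/2}\le3\sqrt r.\tag{D.1}$$

*The gradient.* Assume $g\neq0$ and $r\ge1$, and let $w_i=\zeta_i\,\partial_ig(\zeta)/g(\zeta)$. For $J\subset[d]$, multiply the coordinates of $\zeta$ in $J$ by $\omega$, and apply (D.1) to $g$ as a polynomial in $\omega$. By rotation invariance, $\mathbb E|\sum_{i\in J}w_i|^{1/2}\le3\sqrt r$. Thus $\mathbb E|\sum_i\varepsilon_iw_i|^{1/2}\le6\sqrt r$ for every choice of signs $\varepsilon_i$.

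For fixed $w$ and uniform signs, $Z=|\sum_i\varepsilon_iw_i|$ satisfies $\mathbb EZ^2=\|w\|^2$ and $\mathbb EZ^4\le3\|w\|^4$. Hölder's inequality, in the form $\mathbb EZ^2\le(\mathbb EZ^{1/2})^{4/7}(\mathbb EZ^4)^{3/7}$, gives $\mathbb EZ^{1/2}\ge3^{-3/4}\|w\|^{1/2}$. Hence $\mathbb E\|w\|^{1/2}\le6\cdot3^{3/4}\sqrt r\le\sqrt{200r}$. By Jensen's inequality,
$$\mathbb E\log\|\nabla g(\zeta)\|\le\log M(g)+\log(200r).\tag{D.2}$$

*Induction.* The case $r=0$ is trivial. Let $v$ have independent, identically distributed, circular complex Gaussian coordinates, scaled so that $\mathbb E\log|v_1|=0$. By unitary invariance, the left side of (D.2) equals $\mathbb E_v\log M(\partial_vg)$. For any linear map $L$, the singular value decomposition and concavity of the logarithm give $\mathbb E\log\|Lv\|\ge\log\|L\|_F$. Applied to $v\mapsto\nabla^rg(v,\cdot)/(r-1)!$, this reads $\mathbb E\log[\partial_vg]\ge\log(r[g])$. The induction hypothesis now yields
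$$\log M(g)+\log(200r)\ge\log(r[g])-(r-1)\log200,$$
which is the claim. ∎

### D.2 Proof of Theorem 2

The variables $2x_i/\sigma$ are $1$-regular, and $f(z)=\tilde f(2x/\sigma)$ for $\tilde f(y)=f(z_0+\sigma Ay/2)$. Since $A^\top$ does not decrease norms, neither does its $r$th tensor power. Thus
$$[\tilde f_r]=(\sigma/2)^r\,\frac{\|(A^\top)^{\otimes r}\nabla^rf\|_F}{r!}\ge(\sigma/2)^r[f_r].$$
Theorem 1 and Lemma 4.1 give the first inequality, with $C=3000\cdot200\cdot2$. The second holds because $r!/\alpha!\le\min(d^r,r!)\le(d\wedge r)^r$. A $\sigma$-directionally smooth vector has coordinate densities at most $1/\sigma$, which gives the claim about polynomial smoothness.

For optimality, let $z$ be a centered isotropic Gaussian whose coordinates have peak density $1/\sigma$. Put $m=d\wedge r$ and $f=c(z_1+\dots+z_m)^r$, with $c>0$ chosen so that $\mathrm{coeff}_r(f)=1$. There are $\binom{m+r-1}r\le4^r$ nonzero coefficients, and they sum to $cm^r$. By Cauchy–Schwarz, $c\le(2/m)^r$. Therefore, as $\epsilon\to0$,
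$$\mathbb P(|f(z)|\le\epsilon)\ge\mathbb P\big(|z_1|\le\tfrac12\sqrt m\,\epsilon^{1/r}\big)=(1-o(1))\frac{\sqrt m}\sigma\,\epsilon^{1/r}.\qquad∎$$

### D.3 Proof of Corollary 4.1

Fix $\theta$ and $t>0$. If $\|\theta'-\theta\|_1\le t$, then corresponding boundary polynomials differ by at most $B^rt$ on $[-B,B]^d$. So the modes can differ only if one of the $\binom K2$ polynomials of $\theta$ has modulus at most $B^rt$ at $z$. This event does not depend on $\theta'$. By Theorem 2, every $\nu\in\mathcal M$ satisfies
$$\mathbb E_\nu\sup_{\theta'\in\Theta:\,\|\theta'-\theta\|_1\le t}\rho(\theta,\theta',z)\le\frac{CK^2B\sqrt r}\sigma\,t^{1/r}+\min(t,D)\le\alpha t^{1/r}.$$
Both claims follow. ∎

## Appendix E. Proofs from Section 5

### E.1 Proof of Theorem 3

Adding an independent vector preserves $\sigma$-directional smoothness. By grouping summands, it suffices to treat $k=r$ in the first claim and $k=r-1$ in the second.

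*Upper bound.* Let $X_j^0,X_j^1$ be independent copies of the $j$th summand, and put $Y_j=X_j^0-X_j^1$. Let $P=\mathbb P(|f(z)|\le\epsilon)$. Applying Cauchy–Schwarz once for each $j$ gives
$$P^{2^r}\le\mathbb P\Big(\big|f\big(\textstyle\sum_jX_j^{\omega_j}\big)\big|\le\epsilon\ \text{ for all }\omega\in\{0,1\}^r\Big).$$
The alternating sum of these $2^r$ values of $f$ is $\nabla^rf(Y_1,\dots,Y_r)$. Hence
$$P^{2^r}\le\mathbb P\big(|\nabla^rf(Y_1,\dots,Y_r)|\le2^r\epsilon\big).$$

If $Y$ is $\sigma$-directionally smooth, then $\mathbb E|\langle w,Y\rangle|^{-1/2}\le(8/\sigma)^{1/2}$ for every unit vector $w$. For a linear map $L\ne0$, the singular value decomposition and convexity of $t^{-1/4}$ then give
$$\mathbb E\|LY\|^{-1/2}\le(8/\sigma)^{1/2}\,\|L\|_F^{-1/2}.$$
Apply this successively to $Y_r,\dots,Y_1$. Since $\|\nabla^rf\|_F\ge\mathrm{coeff}_r(f)=1$, we obtain $\mathbb E|\nabla^rf(Y_1,\dots,Y_r)|^{-1/2}\le(8/\sigma)^{r/2}$. Markov's inequality gives $P^{2^r}\le(16^r\epsilon/\sigma^r)^{1/2}$. The claim follows because $16^{r/2^{r+1}}\le2$.

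*The example.* Identify $\mathbb R^{2r^2}$ with $\mathbb C^{r\times r}$. Let $u,v\in\mathbb C^r$ have independent coordinates, uniform on the unit disc. A unit linear functional of $uv^\top$ has the form $\operatorname{Re}\sum_iu_i(Av)_i$ with $\|A\|_F=1$. Choose $i,j$ with $|A_{ij}|\ge1/r$.

Conditionally on everything but $u_i$, this functional has density at most $2/(\pi|(Av)_i|)$. Integrating over $v_j$ gives $\mathbb E|(Av)_i|^{-1}\le2/|A_{ij}|\le2r$. The unconditional density is thus at most $4r/\pi\le2r$, so $uv^\top$ is $\frac1{2r}$-directionally smooth.

The sum $Z=\sum_{j=1}^{r-1}u^{(j)}(v^{(j)})^\top$ of independent copies has rank less than $r$. It therefore lies in the zero set of $\operatorname{Re}\det$, a real polynomial of degree $r$. ∎

### E.2 Proof of Corollary 5.1

*Upper bound.* Let $t=(\sigma/B)^r(2T)^{-2^{r+1}}$. Take an $\ell_1$ net of the hypotheses' coefficient vectors at scale $t$, of size $N\le(1+2D/t)^{\binom{d+r}r}$. Exponential weights has expected regret at most $\sqrt{T\log N/2}$ against the net (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

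A hypothesis and a net point $f$ within distance $t$ of it can disagree only when $|f(z)|\le B^rt$. Let $V_f$ count the rounds in which this event occurs. By Theorem 3, its conditional probability in each round is at most $1/T$. Hence $\mathbb Ee^{V_f}\le(1+(e-1)/T)^T\le e^2$, and so $\mathbb E\max_fV_f\le\log N+2$.

The expected regret is at most $\min\{T,\sqrt{T\log N/2}+\log N+2\}$. Since $\sigma\le2B$, this gives the stated bound.

*Lower bound.* Let $E$ be the matrix with a single $1$ in position $(1,1)$. For $\theta\in[0,1]$, put $f_\theta(z)=\operatorname{Re}\det(z-\theta E)$. These polynomials share their top-degree part. After a common normalization, they belong to the class for some $D=D(r)$.

Draw $\theta^\star$ uniformly from $[0,1]$. Let $a_t$ be the midpoint of the dyadic interval of length $2^{1-t}$ containing $\theta^\star$. Present $z_t=a_tE+Z_t$, where the $Z_t$ are independent copies of the matrix $Z$ from Appendix E.1, and give it the label $\operatorname{sign}f_{\theta^\star}(z_t)$. Every entry of $z_t$ has modulus at most $r$. Since $\det Z_t=0$,
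$$f_{\theta^\star}(z_t)=(a_t-\theta^\star)\operatorname{Re}\operatorname{cof}_{11}(Z_t).$$
The last factor is a nonzero polynomial in the real and imaginary parts of the $u^{(j)},v^{(j)}$, as one sees by taking $u^{(j)}=v^{(j)}=e_{j+1}$. It is therefore nonzero almost surely.

The label in round $t$ thus reveals the $t$th binary digit of $\theta^\star$. It follows that $a_t$ is determined by the history, so $z_t$ is conditionally $(k,\frac1{2r})$-directionally smooth. That digit is a fair bit independent of the history and of $z_t$. Every learner therefore makes $T/2$ mistakes in expectation, while $f_{\theta^\star}$ makes none. ∎
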